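# A Short Proof of the Memory–Sample Tradeoff for Uniformity Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas, Gouleakis, Kane and Rao (COLT 2019) showed that, over a wide range of parameters, testing uniformity on $[n]$ in one pass with $m$ bits of memory takes $k=\Theta(n\log n/(m\epsilon^4))$ samples. We give short, self-contained proofs of both directions. (1) The soundness of their bipartite collision tester follows from the AM–GM inequality, with no case analysis. (2) Both of their lower bounds follow from one inequality about sparse symmetric random vectors. The proofs also need weaker hypotheses than the original ones. In particular, the assumption $m\ge k^2/n^{0.9}$ in the sharp lower bound can be dropped.

## 1 Introduction

### 1.1 Background

Deciding whether a distribution on $[n]$ is uniform or $\epsilon$-far from uniform takes $\Theta(\sqrt n/\epsilon^2)$ samples [Pan08, DGPP19]. The standard testers look for repeated samples, so they must remember what they have seen. Diakonikolas, Gouleakis, Kane and Rao [DGKR19] asked how many samples are needed when only $m$ bits can be kept from one sample to the next. Their main result is a tester using $O(n\log n/(m\epsilon^4))$ samples, together with a matching lower bound. Each direction takes several pages to prove. This paper gives simpler proofs of both.

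### 1.2 Our Contributions

We prove the following, where $k$ denotes the number of samples.

1. The tester of [DGKR19], unchanged, is correct once it stores $\Omega(1/\epsilon^2)$ samples (Theorem 1 and Corollary 3). The original proof requires $\Omega(1/\epsilon^6)$.

2. Every one-pass tester has $km=\Omega(n/\epsilon^2)$, and if $k\le n^{9/10}$ then $km=\Omega(n\log n/\epsilon^4)$ (Theorem 4). This is the memory lower bound [DGKR19, Theorem 23] with one hypothesis removed.

| Bound | Conditions in the theorems of [DGKR19] | Conditions here |
|---|---|---|
| Bipartite tester with batch sizes $N_1N_2\gg n/\epsilon^4$ is correct | $\epsilon^{-6}\ll N_1\le n^{0.9}$ | $\epsilon^{-2}\ll N_1\le n^{0.9}$ |
| $km=\Omega(n/\epsilon^2)$ | None | None |
| $km=\Omega(n\log n/\epsilon^4)$ | $k<n^{0.9}$ and $m\ge k^2/n^{0.9}$ | $k\le n^{0.9}$ |

*Table 1: Comparison of hypotheses.*

Changing one parameter in our lower bound proof also gives a bound for all $k$ (Corollary 8), which matches the algorithms of [CY24] up to logarithmic factors.

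### 1.3 Overview of our Approach

**Uniformity Testing Algorithm.** The tester stores samples $x_1,\dots,x_{N_1}$ and uses the rest of the stream to estimate $\sum_i p_{x_i}$. The difficulty is to show that this sum is large when $p$ is far from uniform. The proof in [DGKR19] separates heavy and light elements in order to control a variance. We instead bound the arithmetic mean of the numbers $np_{x_i}$ from below by their geometric mean. Their product is the likelihood ratio of $p$ against the uniform distribution, and Markov's inequality shows that it is large.

**Memory Lower Bound.** As in [DGKR19], each sample is a flip of one of $n/2$ coins, which are either all fair or all $\epsilon$-biased in random directions. We average out the directions at the start. What remains is a stream in which the bias of a coin is an odd function of the sum of its past outcomes. The vector of current biases has three properties:

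- Its law is invariant under permutations and sign changes.
- It has at most $k$ nonzero entries.
- Its entries are $O(\epsilon^2)$, as long as no coin has been flipped ten times.

A single exponential moment shows that, given $m$ bits, the conditional mean of such a vector has expected squared norm $O(\epsilon^4m/\log(n/k))$. Each sample adds $2/n$ times this much to the divergence between the two cases, and the theorem follows.

The original proof passes from the biases to the expected number of flips of each coin. These counts are neither centered nor bounded by a constant. That is why it needs typical memory states, an integrated Chernoff bound, the condition $m\ge k^2/n^{0.9}$, and a separate entropy argument for the unconditional bound. We avoid all four by keeping the signs and by truncating the stream itself, independently of the algorithm.

### 1.4 Related Work

**Testing with Limited Memory.** Meir [Mei21] analyzes collision testers through general comparison graphs. Canonne and Yang [CY24] give simpler algorithms than [DGKR19], valid for a wider range of $m$ than Corollary 3. Their proof of the $O(n\log n/(m\epsilon^4))$ bound imports an expectation gap, a variance bound and a stochastic dominance argument from earlier work. Ours uses only textbook inequalities.

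On the lower bound side, Li and Lyu [LL25] prove $\ell km=\tilde\Omega(n/\epsilon^2)$ for $\ell$ passes, and Berg, Ordentlich and Shayevitz [BOS22] treat finite-state testers with unlimited samples. We know of no earlier proof of the $\Omega(n\log n/\epsilon^4)$ bound other than the original. The recent paper [LH26] still quotes it with both hypotheses.

**Sources of the Techniques.** The hard instance is Paninski's [Pan08]. From [DGKR19] we take the tester and the Chebyshev step in its analysis. We also take the plan of bounding the progress made per sample, the formula for the posterior bias of a coin, and the insight that $m$ bits can track only about $m/\log n$ coins.

Bounding the growth of the KL divergence by the norm of a posterior mean follows Acharya, Canonne, Liu, Sun and Tyagi [ACLST22]. Lemma 6 is a sparse form of the conditional mean inequality for sub-Gaussian vectors used by Han, Özgür and Weissman [HÖW18]. Its logarithmic gain is the one in the Kearns–Saul inequality [KS98]. The likelihood ratio estimate in Lemma 2 is the classical Bhattacharyya bound. Our contribution is the two reductions, by AM–GM and by truncated streams, that let these tools do all the work.

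### 1.5 Organization

Section 2 fixes the model. Section 3 proves the upper bound and Section 4 the lower bounds. These two sections are independent. Section 5 lists open problems.

## 2 Preliminaries

**Notation.** $U_n$ is the uniform distribution on $[n]=\{1,\dots,n\}$. We write $\log$ for the binary logarithm and $\ln$ for the natural one. Throughout, $n\ge2$ and $0<\epsilon<1$, and implied constants are absolute.

**Definition (Streaming Tester).** A *one-pass algorithm* with $k$ samples and $m$ bits of memory has states $M_0,\dots,M_k\in\{0,1\}^m$. The state $M_0$ is fixed, $M_{t+1}$ is a function of $M_t$ and sample $t+1$, and the output is a function of $M_k$. These functions may depend on $t$ and on a random string independent of the samples.

The algorithm is a *uniformity tester* if, on i.i.d. samples from $p$, it answers YES with probability at least $2/3$ when $p=U_n$, and NO with probability at least $2/3$ when $\|p-U_n\|_1\ge\epsilon$. Every tester has $k,m\ge1$.

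## 3 Memory Efficient Uniformity Testing

### 3.1 The Bipartite Collision Tester

The tester of [DGKR19] is as follows.

> **Algorithm** Bipartite-Collision-Uniformity
>
> 1. Draw $x_1,\dots,x_{N_1}$ from $p$. Let $a_j$ be the number of these equal to $j$.
> 2. If some $a_j$ exceeds $10$, answer NO.
> 3. Draw $x'_1,\dots,x'_{N_2}$ from $p$, and let $Z=\frac1{N_2}\sum_i a_{x'_i}$.
> 4. Answer NO if $Z\ge(1+\epsilon^2/50)N_1/n$, and YES otherwise.

**Theorem 1.** *If $40/\epsilon^2\le N_1\le n^{9/10}$ and $N_1N_2\ge 250000\,n/\epsilon^4$, then this algorithm distinguishes $p=U_n$ from $\|p-U_n\|_1\ge\epsilon$ with probability at least $2/3$.*

Let $\mu=\sum_i p_{x_i}=\sum_j a_jp_j$. The main step is the following lemma.

**Lemma 2.** *If $\|p-U_n\|_1\ge\epsilon$, then $\Pr[\mu\le(1+\epsilon^2/8)N_1/n]\le e^{-N_1\epsilon^2/16}$.*

*Proof.* Let $W_i=np_{x_i}$ and $\beta=\mathbf E[W_i^{-1/2}]=\sum_j\sqrt{p_j/n}$. By Cauchy–Schwarz,
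$$\epsilon^2\le\sum_j\big(\sqrt{p_j}-n^{-1/2}\big)^2\cdot\sum_j\big(\sqrt{p_j}+n^{-1/2}\big)^2=4(1-\beta^2),$$
so $\beta\le e^{-\epsilon^2/8}$. On the event in the lemma, the $W_i$ have average at most $e^{\epsilon^2/8}$, so AM–GM gives $\prod_iW_i^{-1/2}\ge e^{-N_1\epsilon^2/16}$. This product has mean $\beta^{N_1}\le e^{-N_1\epsilon^2/8}$, and Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* Condition on any first batch that passes Step 2 and has $\mu\ge N_1/n$. Then $Z$ has mean $\mu$ and variance at most $\sum_ja_j^2p_j/N_2\le10\mu/N_2$. By Chebyshev's inequality,
$$\Pr\big[|Z-\mu|\ge\epsilon^2\mu/50\big]\le\frac{25000}{N_2\,\mu\,\epsilon^4}\le\frac1{10}.\tag{1}$$

**Completeness.** If $p=U_n$, then $\mu=N_1/n$. Step 2 rejects with probability at most $n\binom{N_1}{10}n^{-10}\le1/10!$. By (1), Step 4 rejects with probability at most $1/10$.

**Soundness.** If $\|p-U_n\|_1\ge\epsilon$, Lemma 2 gives $\mu>(1+\epsilon^2/8)N_1/n$ except with probability $e^{-5/2}<1/10$. In that case either Step 2 rejects, or (1) shows that with probability at least $9/10$,
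$$Z>(1-\epsilon^2/50)(1+\epsilon^2/8)N_1/n>(1+\epsilon^2/50)N_1/n.\qquad∎$$

### 3.2 Streaming Implementation

**Corollary 3.** *Let $C$ be a large enough constant. If $C\log n/\epsilon^2\le m\le n^{9/10}\log n$, there is a one-pass uniformity tester with $m$ bits of memory and $O\big(n\log n/(m\epsilon^4)+m/\log n\big)$ samples.*

*Proof.* Apply Theorem 1 with $N_1=\lfloor m/(2\lceil\log n\rceil)\rfloor$ and the least admissible $N_2$. The first batch occupies at most $m/2$ bits. The running sum and the counters occupy $O(\log(n/\epsilon))\le m/2$ bits. ∎

The first term dominates for $m\le\sqrt n\log n/\epsilon^2$. At that value of $m$ the bound is $O(\sqrt n/\epsilon^2)$, which further memory cannot improve.

## 4 Memory Lower Bounds for Uniformity Testing

### 4.1 Background from Information Theory

Let $D(P\|Q)=\sum_xP(x)\ln(P(x)/Q(x))$ be the KL divergence. We use three standard facts [CT06].

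- **Data processing.** Applying the same function to $P$ and $Q$ does not increase $D(P\|Q)$.
- **Chain rule.** $D(P_{MX}\|Q_{MX})=D(P_M\|Q_M)+\mathbf E_{M\sim P_M}D(P_{X|M}\|Q_{X|M})$.
- **Pinsker's inequality.** $2(P(E)-Q(E))^2\le D(P\|Q)$ for every event $E$.

### 4.2 The Lower Bounds

**Theorem 4.** *Every one-pass uniformity tester on $[n]$ with $k$ samples and $m$ bits of memory satisfies $km=\Omega(n/\epsilon^2)$. If $k\le n^{9/10}$, it satisfies $km=\Omega(n\log n/\epsilon^4)$.*

We take $n=2d$, and treat odd $n$ at the end of the proof. Identify the domain with $[d]\times\{\pm1\}$, and read a sample $(j,v)$ as a flip of coin $j$ with outcome $v$. The *score* $S_t(j)$ is the sum of the outcomes of coin $j$ among the first $t$ samples.

**Definition ($f$-Stream).** Let $f:\mathbb Z\to[-1,1]$ be an odd function. The *$f$-stream* is the random sequence in which, given the first $t$ samples, the next sample is $(j,v)$ with probability
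$$\frac{1+v\,f(S_t(j))}{2d}.$$

In every $f$-stream the coins are chosen independently and uniformly. The $0$-stream consists of i.i.d. uniform samples.

For $y\in\{\pm1\}^d$, let $p^y(j,v)=(1+\epsilon vy_j)/(2d)$. Each $p^y$ is at $\ell_1$ distance $\epsilon$ from uniform.

**Claim 5.** *Choose $Y\in\{\pm1\}^d$ uniformly and draw i.i.d. samples from $p^Y$. The result is the $f_\epsilon$-stream for an odd function with $|f_\epsilon(z)|\le\min\{\epsilon,\ \epsilon^2|z|\}$.*

*Proof.* Write $\epsilon=\tanh\alpha$, so that $1+\epsilon vy_j=e^{\alpha vy_j}/\cosh\alpha$. After $t$ samples, the posterior probability of $y$ is proportional to $\prod_je^{\alpha y_jS_t(j)}$. Hence $Y_j$ has posterior mean $\tanh(\alpha S_t(j))$, and we may take $f_\epsilon(z)=\epsilon\tanh(\alpha z)$. Since $\tanh$ is concave on $[0,\infty)$, we have $|\tanh(\alpha z)|\le\epsilon|z|$ for every integer $z$. ∎

The next lemma is the only place where the size of the memory matters.

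**Lemma 6.** *Let $1\le s\le d$. Let $B\in[-1,1]^d$ be a random vector with at most $s$ nonzero entries, whose law is invariant under permutations and sign changes of the coordinates. If a random variable $M$ takes at most $2^m$ values, then*
$$\mathbf E\,\big\|\mathbf E[B\mid M]\big\|_2^2\le\frac{2m}{\log(1+d/s)}.$$

*Proof.* Let $\rho=s/d$ and $L=\ln(1+1/\rho)$. Fix $w\in[-1,1]^d$ and put $h_j=\cosh(Lw_j)-1\ge0$. By the power series of $\cosh$,
$$h_j\le w_j^2(\cosh L-1)=\tfrac12w_j^2(e^L-1)(1-e^{-L})\le\frac{Lw_j^2}{2\rho}.$$
Let $A$ be the support of $B$. Given its size, $A$ is a uniformly random set, so $\Pr[T\subseteq A]\le\rho^{|T|}$ for every $T\subseteq[d]$. Averaging over the signs and then expanding the product gives
$$\begin{aligned}\mathbf E\,e^{L\langle w,B\rangle}&=\mathbf E\prod_j\cosh(Lw_jB_j)\le\mathbf E\prod_{j\in A}(1+h_j)\\&=\sum_T\Pr[T\subseteq A]\prod_{j\in T}h_j\le\prod_j(1+\rho h_j)\le e^{L\|w\|_2^2/2}.\end{aligned}$$
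The vector $u=\mathbf E[B\mid M]$ takes at most $2^m$ values $w$, all in $[-1,1]^d$. Summing over these values,
$$\mathbf E\,e^{L\langle u,B\rangle-L\|u\|_2^2/2}\le\sum_w\mathbf E\,e^{L\langle w,B\rangle-L\|w\|_2^2/2}\le2^m.$$
Since $\mathbf E\langle u,B\rangle=\mathbf E\|u\|_2^2$, Jensen's inequality gives $\frac L2\,\mathbf E\|u\|_2^2\le m\ln2$. ∎

**Lemma 7.** *Let $f:\mathbb Z\to[-1,1]$ be odd with $|f|\le b$, where $b>0$, and let $s=\min\{k,d\}$. Suppose a one-pass algorithm with $k$ samples and $m$ bits accepts the $f$-stream and the $0$-stream with probabilities that differ by $\Delta$. Then*
$$km\ge\frac{\Delta^2\,d\log(1+d/s)}{b^2}.$$

*Proof.* By averaging, we may fix the algorithm's random string without decreasing $\Delta$. Let $P_t$ and $Q_t$ be the laws of $M_t$ on the $f$-stream and the $0$-stream, and let $D_t=D(P_t\|Q_t)$. Then $D_0=0$. All expectations below are over the $f$-stream.

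Fix $t<k$, and let $B=(f(S_t(j)))_{j\in[d]}$ and $u=\mathbf E[B\mid M_t]$. Given $M_t$, the next sample is $(j,v)$ with probability $(1+vu_j)/(2d)$ in the $f$-stream and $1/(2d)$ in the $0$-stream. By data processing, the chain rule and $\ln(1+x)\le x$,
$$D_{t+1}-D_t\le\mathbf E\sum_{j,v}\frac{1+vu_j}{2d}\ln(1+vu_j)\le\mathbf E\sum_{j,v}\frac{(1+vu_j)\,vu_j}{2d}=\frac{\mathbf E\|u\|_2^2}{d}.$$

Since $f(0)=0$, the vector $B$ has at most $s$ nonzero entries. Since $f$ is odd, the law of the $f$-stream is unchanged if we relabel the coins or negate all outcomes of one coin. These operations permute the entries of $B$ or negate one of them. So Lemma 6 applies to $B/b$. Summing over $t$ and using Pinsker's inequality,
$$2\Delta^2\le D_k\le\frac kd\cdot\frac{2mb^2}{\log(1+d/s)}.\qquad∎$$

*Proof of Theorem 4.* By Claim 5, the tester's acceptance probabilities on the $0$-stream and the $f_\epsilon$-stream differ by at least $1/3$. Lemma 7 with $b=\epsilon$ gives $km\ge d/(9\epsilon^2)$, which is the first bound.

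For the second, let $r$ be a number such that, in the $f_\epsilon$-stream,
$$\Pr\big[\,|S_t(j)|<r\text{ for all }t\le k\text{ and }j\in[d]\,\big]\ge0.99.\tag{2}$$
Let $g(z)=f_\epsilon(z)$ for $|z|<r$, and $g(z)=0$ otherwise. Then $g$ is odd and $|g|\le r\epsilon^2$. Each sequence in the event (2) has the same probability in the $f_\epsilon$-stream and in the $g$-stream, so the two streams are within total variation distance $0.01$. Lemma 7 therefore applies to $g$ with $\Delta\ge1/4$, and gives
$$km\ge\frac{d\log(1+d/s)}{16\,r^2\epsilon^4}.\tag{3}$$

Now suppose $k\le n^{9/10}$. Since $n\le3d$, the probability that some coin is flipped at least ten times is at most
$$d\binom k{10}d^{-10}\le\frac{(n/d)^9}{10!}\le\frac{3^9}{10!}<0.01.$$
So (2) holds with $r=10$. Also $d/s\ge n^{1/10}/3$, and (3) gives $km=\Omega(n\log n/\epsilon^4)$.

**Odd $n$.** Let $n=2d+1$, so that the domain is $[d]\times\{\pm1\}$ together with one spare element. Up to constants, the argument above needs only $n\le3d$ and a gap of $0.3$ between the two acceptance probabilities.

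- If $\epsilon\le1/2$, replace each sample by the spare element with probability $1/n$ before passing it to the tester. This turns $U_{2d}$ into $U_n$ and multiplies distances by $2d/n\ge2/3$. So the argument applies with $3\epsilon/2$ in place of $\epsilon$.
- If $\epsilon>1/2$, we may assume $k\le n/100$. Otherwise the first bound is trivial, and the second concerns only bounded $n$. Then $k$ samples from $U_{2d}$ and from $U_n$ are within total variation distance $0.01$. Each $p^y$ is still $\epsilon$-far from $U_n$, because it puts mass $(1+\epsilon)/2$ on $d<n/2$ points. So the gap is at least $0.3$. ∎

Together with Corollary 3, this shows that the sample complexity is $\Theta(n\log n/(m\epsilon^4))$ whenever
$$Cn^{1/10}/\epsilon^4\le m/\log n\le\min\{n^{9/10},\ \sqrt n/\epsilon^2\}.$$

### 4.3 Lower Bounds for Long Streams

This subsection is not needed for Theorem 4. It records what (3) gives for arbitrary $k$.

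**Corollary 8.** *Every one-pass uniformity tester with $k$ samples and $m$ bits of memory satisfies*
$$k=\Omega\left(\min\left\{\frac{n}{m\epsilon^4\log^2n},\ \frac{n}{\epsilon^2\sqrt{m\log n}}\right\}\right).$$

*Proof.* We use the maximal form of Bernstein's inequality [Fre75]. If $\xi_1,\dots,\xi_k$ are independent and centered, with $|\xi_i|\le2$ and total variance at most $V$, then
$$\Pr\Big[\max_{t\le k}|\xi_1+\dots+\xi_t|\ge x\Big]\le2\exp\Big(-\frac{x^2}{2V+4x/3}\Big).$$
Given $Y$, each score has i.i.d. increments in $\{-1,0,1\}$, with mean $\pm\epsilon/d$ and variance at most $1/d$. By a union bound over the coins, (2) holds with
$$r=O\big(\log n+\sqrt{(k/n)\log n}+\epsilon k/n\big).$$
By (3), $kmr^2\epsilon^4=\Omega(n)$. According to which term of $r$ is largest, $k$ is at least a constant times
$$\frac n{m\epsilon^4\log^2n},\qquad\frac n{\epsilon^2\sqrt{m\log n}},\qquad\text{or}\qquad\frac n{\epsilon^2m^{1/3}}.$$
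The third quantity is at least the second. Odd $n$ is handled as in Theorem 4. ∎

In their stated ranges of $m$, the two testers of [CY24] use $O(n\log n/(m\epsilon^4))$ and $O(n\sqrt{\log k}/(\epsilon^2\sqrt m))$ samples. That paper asks whether these tradeoffs are optimal. Corollary 8 shows that the better of the two is optimal up to logarithmic factors.

## 5 Conclusions and Future Directions

Each direction of the tradeoff reduces to one short estimate: Lemma 2 for the algorithm and Lemma 6 for the lower bounds. We close with two questions.

**Logarithmic Factors.** Corollary 8 truncates at the largest score of any coin, although a typical score is smaller. What is the sample complexity, up to constant factors, when $k$ is close to $n$ or larger?

**Multiple Passes.** Lemma 7 uses the fact that the current state depends only on earlier samples. Can the dependence on $\epsilon$ in the multi-pass bound of [LL25] be improved to $\epsilon^{-4}$ when $k\le n^{9/10}$?
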